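# Collision-Free Primary User Emulation Attacks Without Communication: Near-Minimax Regret With Shared Randomness and Uniform Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Primary user emulation attackers (PEAs) waste their effort when they attack the same channel. Without a control link they cannot discover this, because none of them sees the outcome of its own attack. In this article, we study $M\ge2$ such attackers on $K>M$ channels. Each senses $\lambda$ uniformly chosen other channels per slot, and its measurements are unaffected by the other attackers. We show that shared randomness is enough to coordinate them, even if the rewards are chosen by an adaptive adversary who cannot foresee that randomness. For given $T$ and $S$, our strategy has regret $O(M\sqrt{SKT/\lambda}\,\log^8(KT))$ over $T$ slots against the best sequence of channel sets with $S$ constant pieces. With high probability, no two attackers ever collide. For $K\ge2M$, the bound is optimal in all five parameters, up to logarithmic factors, among non-communicating strategies with this sensing rule. If $\lambda$ is also proportional to $K$, a central controller that sees every channel can gain only logarithmic factors. With private randomness alone, the worst-case regret is linear.**

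***Index Terms*—Cognitive radio, coordination without communication, minimax regret, online learning, PU emulation attack.**

## I. Introduction

In a cognitive radio (CR) network, secondary users (SUs) sense the licensed spectrum and transmit where the primary users (PUs) are silent [1]. A PU emulation attacker (PEA) abuses this rule by imitating a PU while the SUs are sensing. The attack succeeds only if the channel is idle and an SU was about to use it. The PEA never learns whether this happened, so it must learn by listening to other channels. A defender therefore needs to know how much damage several PEAs can do, and whether denying them a control link reduces it.

In [2], a single PEA that observes $\lambda$ of $K$ channels is shown to achieve regret $\tilde O(\sqrt{KT/\lambda})$. In [3], Sheng and Wang propose discounted Thompson sampling for this problem, together with a distributed version in which $M$ attackers take turns on the channels that they rank highest. Their simulations suggest that exchanging information adds little. Their analysis covers one attacker in a stationary network, and they leave the non-stationary case open.

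Related problems have been studied as multi-player bandits. In [4], sublinear regret is obtained against an oblivious adversary without collision information. In [5], this is improved to $\tilde O(M^{3/2}\sqrt{KT})$. In those models a collision changes what a player observes, so collisions can carry messages. The attackers of [3] have no such means of signaling.

The closest results concern coordination with no signaling at all. In [6], two players on three stationary arms achieve $\tilde O(\sqrt T)$ regret without collisions. In [7], this is extended to all $M$ and $K$. When every player privately samples every arm, the regret there is $O(MK^4\sqrt{T\log T})$. Gap-dependent trade-offs are determined in [8]. These works assume fixed means. Correlated sampling [9] and memoryless task assignment [10] limit how much two outputs differ when their inputs are close, but they do not exclude collisions.

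Arbitrary rewards create a new difficulty. A learner with $\sqrt T$ regret must react to differences of order $\sqrt T$ in the cumulative rewards, while the private estimates of two attackers differ by the same order. The attackers can avoid collisions by holding back whenever they might disagree. However, this biases their choices, and an adversary can exploit the bias in every slot.

In this paper, we construct a way of holding back whose bias can be canceled. The main contributions are as follows.

- We give a collision-free strategy that uses shared randomness and no communication. Its regret is $\tilde O(M\sqrt{SKT/\lambda})$ against adaptive rewards and a benchmark with a given number $S$ of pieces.
- For $K\ge2M$ and uniform sensing, we prove a lower bound that matches up to logarithmic factors. It holds even if collisions cost nothing, so avoiding them costs only logarithmic factors.
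- As a special case, we reduce the full-feedback bound of [7] from $\tilde O(MK^4\sqrt T)$ to $\tilde O(M\sqrt T)$, and we remove its stationarity assumption.
- We show that every non-communicating strategy with only private randomness, including the distributed strategy of [3], has linear regret on some fixed reward sequence.

Several ingredients come from earlier work. The nested safety margins follow [7]. The learner combines perturbed leaders [11] and their hazard rate analysis [12] with dyadic windows [13] and chained two-way mixtures [14]. Our three-valued scan is a bounding chain in the sense of [15], and the stability of random greedy algorithms is known from [16]. The new step is a rounding procedure that freezes individual channels instead of the whole assignment and then restores the intended marginals.

Section II states the model, Section III presents the strategy, and Section IV analyzes it. Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

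## II. System Model and Problem Formulation

### A. System model

The channels form the set $\mathcal K=\{1,\dots,K\}$. There are $M$ labeled PEAs, with $2\le M<K$, and the horizon is $T\ge2$. In slot $t$, channel $k$ has reward $r_t(k)\in[0,1]$. In [3], this reward indicates that the channel is idle and sensed by an SU. We place no restriction on the number or behavior of the SUs and PUs. The vector $r_t$ may depend on everything that happened before slot $t$.

PEA $j$ attacks a channel $I_{t,j}$. It then senses a uniformly random set $\mathcal J_{t,j}$ of $\lambda$ other channels, where $1\le\lambda\le K-1$. We call this *uniform sensing*. For each $k\in\mathcal J_{t,j}$ it obtains a measurement $Y_{t,j}(k)\in[0,1]$. Given the past, $r_t$ and all choices made in slot $t$, this measurement has mean $r_t(k)$. The model of [3] has exact measurements, $Y_{t,j}(k)=r_t(k)$. As in [3], the attacks of other PEAs do not mask a measurement.

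The PEAs exchange no messages. They have private randomness and a shared random string. The randomness used in slot $t$ is independent of the past and of $r_t$.

### B. Problem formulation

Let $\mathcal I_t$ be the set of attacked channels. A *collision* occurs if $|\mathcal I_t|<M$. The total number of effective attacks is

$$A_T=\sum_{t=1}^T\sum_{k\in\mathcal I_t}r_t(k).$$

For $1\le S\le T$, let $\mathrm{OPT}_S$ be the maximum of $\sum_t\sum_{k\in\mathcal B_t}r_t(k)$ over all sequences of $M$-sets $\mathcal B_t$ with at most $S$ constant pieces. We define

$$\mathrm{Regret}_S(T)=\mathbb E[\mathrm{OPT}_S-A_T].$$

The parameters of the strategy are listed in Table I. Logarithms are natural unless a base is shown.

**TABLE I. Notations**

| Notation | Definition | Role |
|---|---|---|
| $\Lambda$ | $\log(KT)$ | Logarithmic factor |
| $B$ | $2K/\lambda$ | Range of an estimate |
| $W=2^H$ | Least power of two with $W\ge T/S$ | Epoch length |
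| $\sigma$ | $\sqrt{8BW\Lambda}+4B\Lambda$ | Estimation error |
| $L$ | $\lceil\log_4T\rceil$ | Number of levels |
| $\tau_\ell$ | $10^6\Lambda^4\sigma\,4^{L-\ell}$ | Temperature of level $\ell$ |
| $\rho_\ell$ | $4^\ell/\sum_{i=1}^L4^i$ | Probability of stopping at level $\ell$ |

Note that $L\le\Lambda$, $H+1\le2\Lambda$ and $\frac34\,4^{\ell-L}\le\rho_\ell\le4^{\ell-L}$.

## III. Online Attacking Strategy

Time is divided into epochs of $W$ slots, and the PEAs restart in each epoch. Within an epoch we number the slots from 1. After $t$ slots, the *view* of a PEA is its sequence $v=(\hat r_1,\dots,\hat r_t)$ of reward estimates in $[0,B]^K$. Write $\hat R(a,t)=\sum_{a<s\le t}\hat r_s$. Two views are *close* if their sums over every interval differ by at most $2\sigma$ in each coordinate.

In each slot, a PEA samples $L$ target sets at decreasing temperatures and moves $M$ tokens through them. At temperature $\tau$, a move is unsafe with probability about $\sigma/\tau$, and the target has regret about $M\tau$ per piece. The product does not depend on $\tau$, which is why all levels can be afforded.

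### A. Sampling a target set

Fix a temperature $\tau$, and put $\beta=M\tau$ and $\alpha=1/(2W)$. Let $Z_1,\dots,Z_K$ and $\zeta_0,\dots,\zeta_{H-1}$ be independent standard logistic variables. Ties have probability zero and are ignored. Let $\mathrm{top}(u)$ be the sum of the $M$ largest entries of $u$, and define

$$\Phi(u)=\mathbb E\,\mathrm{top}(u+\tau Z)-\mathbb E\,\mathrm{top}(\tau Z).$$

A *block* is a dyadic interval $b=(a,a+2^i]$ of the epoch. For $a\le t\le a+2^i$, set $f_b(t)=\Phi(\hat R(a,t))$. For the whole epoch, set $G_b=f_b$. For a block $b$ with parent $b^+$, set

$$\begin{aligned}
g_b(t)&=G_{b^+}(t)-G_{b^+}(a),\\
G_b(t)&=\beta\log\big((1-\alpha)e^{g_b(t)/\beta}+\alpha e^{f_b(t)/\beta}\big),\\
y_b(t)&=\frac{f_b(t)-g_b(t)}{\beta}+\log\frac{\alpha}{1-\alpha}.
\end{aligned}\tag{1}$$

Let $b_0\subset\dots\subset b_H$ be the blocks containing slot $t+1$. Let $i^*$ be the least $i<H$ with $y_{b_i}(t)+\zeta_i>0$, or $H$ if there is none. If $a$ is the left endpoint of $b_{i^*}$, channel $k$ receives the score

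$$s_k=\hat R_k(a,t)/\tau+Z_k.$$

The *target* $\mathcal A$ consists of the $M$ channels with the highest scores. Its vector of inclusion probabilities, given the view, is denoted by $x_{t+1}$.

The *margin* $\mu_k$ is $s_k$ minus the $M$th largest of the other scores. Thus $k\in\mathcal A$ exactly when $\mu_k>0$. Put $\kappa=4(H+1)\sigma/\tau$. For $m=0,\dots,L$, the window is *$m$-doubtful* if $|y_{b_i}(t)+\zeta_i|<m\kappa$ for some $i\le\min(i^*,H-1)$. The *doubt set* is

$$\mathcal D^m=\begin{cases}\mathcal K&\text{if the window is $m$-doubtful},\\ \{k:|\mu_k|<m\kappa\}&\text{otherwise}.\end{cases}$$

In particular, $\mathcal D^0=\emptyset$.

### B. Moving between target sets

Let $\mathcal A_0=\{1,\dots,M\}$ and $\mathcal D_0^m=\emptyset$. For $\ell=1,\dots,L$, construct $\mathcal A_\ell$ and $\mathcal D^m_\ell$ at temperature $\tau_\ell$, with independent noise at each level. In *step* $\ell$, the *leavers* are $\mathcal A_{\ell-1}\setminus\mathcal A_\ell$ and the *joiners* are $\mathcal A_\ell\setminus\mathcal A_{\ell-1}$.

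Each step has its own uniformly random order of $\mathcal K\times\mathcal K$, which is used for every $m$. The *$m$-scan* gives each channel a source label and a destination label.

- A channel in $\mathcal D^m_{\ell-1}\cup\mathcal D^m_\ell$ starts with both labels equal to $?$.
- Any other channel has source label 1 if it is a leaver, and destination label 1 if it is a joiner. Its remaining labels are 0.

The scan visits the pairs $(k,k')$ in order. It updates the source label of $k$ and the destination label of $k'$ by

$$(1,1)\mapsto(0,0),\qquad(1,?)\mapsto(?,0),\qquad(?,1)\mapsto(0,?).\tag{2}$$

All other combinations are unchanged. In the first case the pair is *certified*.

The 0-scan is a greedy perfect matching of leavers to joiners. We write $k\to k'$ for its pairs and call $k$ and $k'$ *partners*. Let $\mathcal U^m_\ell$ consist of $\mathcal D^m_{\ell-1}\cup\mathcal D^m_\ell$ and all leavers and joiners that the $m$-scan does not certify. The *frozen sets* are $\mathcal F_0^m=\emptyset$ and

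$$\mathcal F_\ell^m=\mathcal F^m_{\ell-1}\cup\mathcal U^m_\ell\cup\{\text{step-$\ell$ partners of channels in }\mathcal F^m_{\ell-1}\}.\tag{3}$$

A move $k\to k'$ of step $\ell$ is *safe* if $k\notin\mathcal F_\ell^\ell$. Later steps thus use wider margins.

Skipping unsafe moves creates a bias, which we cancel as follows. Given the view, let $P_\ell(k,k')$ be the probability that $k\to k'$ in step $\ell$. Let $P'_\ell(k,k')$ be the probability that this move occurs and is safe. Put

$$\bar\rho_\ell=\sum_{i>\ell}\rho_i,\qquad w_\ell=\bar\rho_\ell+\rho_\ell/2.$$

Let $a_\ell(k,k')$ be the largest $a\in[0,1]$ such that

$$(\bar\rho_\ell+\rho_\ell a)\,P'_\ell(k,k')\le w_\ell P_\ell(k,k').\tag{4}$$

The value $a=0$ always satisfies (4). The complete strategy is given in **Algorithm 1**.

---

**Algorithm 1** Collision-free attacking strategy of PEA $j$ in slot $t$

1. Read from the shared string the logistic variables, the $L$ orders, a level $\ell^*\sim\rho$ and a uniform shift $\nu\in\{1,\dots,M\}$, all independent.
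2. Compute the targets and safe moves from the current view. Put token $i$ on channel $i$, for $i=1,\dots,M$.
3. In steps $1,\dots,\ell^*-1$, move the tokens along all safe moves.
4. In step $\ell^*$, make each safe move $k\to k'$ with probability $a_{\ell^*}(k,k')$, using private coins. Let $\mathcal C$ be the final set of token positions.
5. Attack the channel holding token $1+((j+\nu)\bmod M)$, and sense $\mathcal J_{t,j}$.
6. Append to the view the estimate
$$\hat r_t(k)=\frac{K-1}{\lambda}\cdot\frac{Y_{t,j}(k)\,\mathbf 1[k\in\mathcal J_{t,j}]}{1-\mathbf 1[k\in\mathcal C]/M}.$$

---

## IV. Performance Analysis

We first show that a single level learns well on every block.

**Lemma 1.** *Let $\tau\ge2B$. For every view and every completed block $b$,*

$$\sum_{t\in b}\sum_kx_t(k)\Big(\hat r_t(k)+\frac{3\hat r_t(k)^2}{\tau}\Big)\ge\mathrm{top}\Big(\sum_{t\in b}\hat r_t\Big)-4\Lambda M\tau.$$

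The proof is in Appendix B. The next lemma shows that the doubt sets cover all disagreements and are small.

**Lemma 2.** *Consider one level with $\delta:=L\kappa\le1$.*

*(a) For close views $v,v'$, the same noise, and $0\le m<L$,*

$$\mathcal D^m(v')\cup\big(\mathcal A(v)\triangle\mathcal A(v')\big)\subseteq\mathcal D^{m+1}(v).$$

*(b) Fix a view, and let $X=(i^*,\mathcal A)$ and $\mathcal E=\{k:|\mu_k|<\delta\}$. Given $X$, the window is $L$-doubtful with probability at most $H\delta$, and each channel lies in $\mathcal E$ with probability at most $\delta$.*

*(c) For every fixed $M$-set $\mathcal A'$, with probability at least $1-K^{-3}T^{-4}$,*

$$\mathbb E\big[|\mathcal E|\,\big|\,X\big]\le12\delta\big(|\mathcal A\triangle\mathcal A'|+4\Lambda\big).$$

The proof is in Appendix C. Part (c) compares the number of doubtful channels with the number of channels that move, instead of with $K$. This is what removes the polynomial loss in $K$. The rounding procedure then has two properties, both proved in Appendix D.

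**Proposition 1.** *Run lines 2–4 of Algorithm 1 on two close views with the same shared randomness. Whatever the private coins, a token in the first run and a different token in the second run end on different channels.*

**Proposition 2.** *Fix a view, and let $x^{(\ell)}$ be the inclusion probabilities of $\mathcal A_\ell$. Put $\omega_\ell=(\rho_\ell+\rho_{\ell+1})/2$ for $0\le\ell\le L$, where $\rho_0=\rho_{L+1}=0$. For every $r\in[0,1]^K$,*

$$\Big|\mathbb E\sum_{k\in\mathcal C}r(k)-\sum_{\ell=0}^L\omega_\ell\langle x^{(\ell)},r\rangle\Big|\le\frac MT.$$

The weights $\omega_\ell$ sum to one and do not depend on the view. The team therefore earns a fixed mixture of the rewards of the levels, and **Lemma 1** gives the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, in the model of Section II, Algorithm 1 tuned to $T$ and $S$ satisfies*

$$\mathrm{Regret}_S(T)\le CM\sqrt{\frac{SKT}{\lambda}}\,\log^8(KT)$$

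*against every adaptive reward process. With probability at least $1-T^{-2}$, there is no collision in any slot.*

The proof is in Appendix E. To recover the full-feedback model of [7], let $r_t$ be the fixed vector of means, let the measurements be independent Bernoulli samples, and take $\lambda=K-1$ and $S=1$. The regret is then $O(M\sqrt T\log^8(KT))$.

## V. Performance Limits

**Theorem 2.** *There is an absolute constant $c>0$ for which the following hold with exact measurements and binary rewards that do not react to the attackers.*

*(i) Let $K\ge2M$. Every non-communicating strategy with uniform sensing, with or without shared randomness, has a reward process for which*

$$\mathrm{Regret}_S(T)\ge\frac{cM}{\log K}\min\Big\{T,\sqrt{\frac{SKT}{\lambda}}\Big\}.$$

*This remains true if each colliding attacker receives the full reward.*

*(ii) Let $K\ge2M$. Every strategy, even a centralized one that observes all channels after each slot, has a reward process for which $\mathrm{Regret}_S(T)\ge cM\sqrt{ST}$.*

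*(iii) Let $2\le M<K$. If the PEAs do not communicate and use only independent private randomness, including for sensing, then some fixed reward sequence gives $\mathrm{Regret}_1(T)\ge T/90$.*

The proof is in Appendix F. Since the regret never exceeds $MT$, part (i) and **Theorem 1** show that for $K\ge2M$ the minimax regret under uniform sensing is

$$\tilde\Theta\Big(M\min\big\{T,\sqrt{SKT/\lambda}\big\}\Big).$$

By part (ii), a control link improves this by at most logarithmic factors when $\lambda$ is proportional to $K$. Part (iii) applies to the distributed Thompson sampling of [3] for every discount factor. The constructions need up to $2M$ rewarding channels per slot in (i) and (ii), and $M+1$ in (iii).

## VI. Conclusions and Future Work

In this paper, we determined the minimax regret of non-communicating PEAs with shared randomness and uniform sensing, up to logarithmic factors, for $K\ge2M$. A random string agreed on in advance lets the attackers track an adaptive network without colliding. Cutting their control link therefore does not prevent them from coordinating.

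Several questions remain. If the PEAs may choose which channels to sense, **Theorem 1** still applies, but **Theorem 2**(i) does not, and the best dependence on $M$ for small $\lambda$ is open. Our constants and logarithmic factors are too large for direct use. We treat $\Phi$ and the probabilities in (4) as exactly known and do not analyze the cost of estimating them. Unknown $S$, and measurements masked by other attackers, are also left for future work.

## Appendix A: Facts and Preparatory Lemmas

**Fact 1** (Logistic noise). *The logistic law is symmetric. Its distribution function $q(z)=1/(1+e^{-z})$ equals its hazard rate and satisfies $q(z+c)\le e^cq(z)$ for $c\ge0$. Hence, for $0\le\delta\le1$,*

$$\mathbb P(Z>z-c)\le e^c\,\mathbb P(Z>z),\qquad\mathbb P(Z<z+\delta\mid Z>z)\le\delta\min\{1,3q(z)\}.$$

*Since $\mathbb P(Z>z)\le e^{-z}$, we also have $\mathbb E\max_{k\le K}Z_k\le1+\log K$.*

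**Fact 2** (Freedman's inequality [17]). *Consider martingale differences bounded in absolute value by $B$, with total conditional variance at most $V$. Their sum exceeds $\sqrt{2Vy}+By$ in absolute value with probability at most $2e^{-y}$.*

One labeling *refines* another if it is obtained by replacing some labels $?$ with 0 or 1.

**Fact 3.** *Scanning in the same order preserves refinement. A pair certified in the coarser scan is certified in the finer one.*

Indeed, (2) is the map $(p,p')\mapsto(p\wedge\neg p',\,p'\wedge\neg p)$, where the result is $?$ exactly when the known inputs do not determine it. In particular, certified pairs are partners. Two partners therefore either both belong to $\mathcal U_\ell^m$ or both lie outside it.

**Lemma 3.** *Fix $n\ge1$ leavers, $n$ joiners and a doubt set of size $d$. Let $k$ be a leaver and $k'$ a joiner, both outside the doubt set. Over the random order,*

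$$\mathbb P\big((k,k')\text{ is not certified}\mid k\to k'\big)\le64\Lambda d/n.$$

*Proof:* We may assume $1\le d\le n/2$. Rule (2) keeps the number of labels $?$ equal to $2d$. Let $n_1$ and $n_2$ be the current numbers of source and destination labels equal to 1. The 0-scan refines this scan and always has equally many ones on both sides. Hence $|n_1-n_2|\le2d$.

Call a pair *effective* if (2) would change it. A scanned pair contains a 0 or equals $(?,?)$, so it never becomes effective again. The next effective pair is therefore uniform among all currently effective pairs.

Call an effective pair *bad* if it contains a $?$. Put $s=n_1+n_2$. If $s\ge4d$, the next effective pair is bad with probability at most

$$\frac{2d\max(n_1,n_2)}{n_1n_2}=\frac{2d}{\min(n_1,n_2)}\le\frac{8d}{s}.$$

The bound $8d/s$ is trivial if $s<4d$. Each effective pair decreases $s$, and initially $s\le K$. The expected number of bad pairs scanned is thus at most $8d(1+\log K)\le16\Lambda d$.

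No label 1 survives, because none survives in the 0-scan. Each uncertified leaver outside the doubt set therefore accounts for a distinct bad pair. There are at least $n^2/4$ leaver–joiner pairs outside the doubt set, and they are symmetric. Hence

$$\mathbb P(k\to k'\text{ and the pair is not certified})\le64\Lambda d/n^2.$$

By symmetry, $\mathbb P(k\to k')=1/n$. ∎

## Appendix B

*Proof of **Lemma 1**:* The gradient $p(u)=\nabla\Phi(u)$ is the vector of inclusion probabilities of the top $M$ entries of $u+\tau Z$. Let $h\in[0,\tau/2]^K$ and $\theta\in[0,1]$. Raising the other scores cannot help channel $k$, so **Fact 1** gives

$$p_k(u+\theta h)\le e^{\theta h_k/\tau}p_k(u).$$

Integrating over $\theta$,

$$\Phi(u+h)-\Phi(u)\le\tau\sum_kp_k(u)\big(e^{h_k/\tau}-1\big).$$

The vector $p(u)/M$ is a probability vector, and $\exp(e^\eta-1)\le1+\eta+3\eta^2$ on $[0,1/2]$. By Jensen's inequality,

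$$e^{(\Phi(u+h)-\Phi(u))/\beta}\le1+\frac1\beta\sum_kp_k(u)\Big(h_k+\frac{3h_k^2}{\tau}\Big).\tag{5}$$

Let $b_0\subset\dots\subset b_H$ contain slot $t$, and let $\Delta$ denote the increment from $t-1$ to $t$. With $q_i=q(y_{b_i}(t-1))$, definition (1) gives

$$e^{\Delta G_{b_i}/\beta}=(1-q_i)e^{\Delta G_{b_{i+1}}/\beta}+q_ie^{\Delta f_{b_i}/\beta}\qquad(i<H).$$

Put $\Gamma_t=\Delta G_{b_0}=G_{b_0}(t)$. Unrolling the recursion yields

$$e^{\Gamma_t/\beta}=\sum_i\mathbb P(i^*=i)\,e^{\Delta f_{b_i}/\beta}.$$

By (5) and $\log(1+z)\le z$,

$$\Gamma_t\le\sum_kx_t(k)\big(\hat r_t(k)+3\hat r_t(k)^2/\tau\big).\tag{6}$$

Write $\bar G_b$, $\bar g_b$ and $\bar f_b$ for the values at the right endpoint of $b$. The function $G_b$ vanishes at the left endpoint. The children $b',b''$ of $b$ therefore satisfy $\bar g_{b'}+\bar g_{b''}=\bar G_b$, and so

$$\bar G_{b'}+\bar G_{b''}\ge\bar G_b+2\beta\log(1-\alpha).$$

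We iterate down to single slots, using fewer than $W$ splits and $\log(1-\alpha)\ge-1/W$. This gives

$$\sum_{t\in b}\Gamma_t\ge\bar G_b-2\beta\ge\bar f_b-\beta\big(2+\log(2W)\big).$$

Finally, $\Phi(u)\ge\mathrm{top}(u)-\beta(1+\log K)$ by **Fact 1**, and $3+\log(2KW)\le4\Lambda$. Combining these bounds with (6) proves the lemma. ∎

## Appendix C

*Proof of **Lemma 2**:* (a) Call the difference between the values of a quantity under $v$ and $v'$ its *error*. The function $\Phi$ is $M$-Lipschitz in the maximum norm, so the error of $f_b$ lies in $[-2M\sigma,2M\sigma]$.

We claim that, for a block at depth $h$ below the epoch, the errors of $G_b$ at all times lie in one interval of length $4M\sigma(h+1)$. This holds for $h=0$. For $h\ge1$, induction places the errors of $g_b$ in an interval of length $4M\sigma h$ that contains 0. The map $(g,f)\mapsto G$ in (1) is increasing and commutes with adding a common constant. The error of $G_b$ therefore lies between the errors of $g_b$ and $f_b$. Both of their intervals contain 0, so the claim follows.

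Thus $y_b$ has absolute error at most $(2M\sigma+4M\sigma H)/\beta\le\kappa$. If the window is $(m+1)$-doubtful under $v$, there is nothing to prove. Otherwise $v'$ selects the same window, and it is not $m$-doubtful under $v'$. The scores then differ by at most $2\sigma/\tau$, and the margins by at most $4\sigma/\tau\le\kappa$. This gives the inclusion.

(b) Given $X$, each inspected variable $y_{b_i}+\zeta_i$ is conditioned only on its sign. **Fact 1** and a union bound give the first claim.

Now condition on $i^*$, so that the scores are independent. Let $q_k$ be the distribution function of $s_k$. Let $\theta^-$ be the largest score outside $\mathcal A$, and $\theta^+$ the smallest score inside it. For $k\in\mathcal A$, given $\mathcal A$ and all other scores, $s_k$ is conditioned only on $s_k>\theta^-$. By **Fact 1**, the conditional probability of $k\in\mathcal E$ is at most $\delta\min\{1,3q_k(\theta^-)\}$. For $k\notin\mathcal A$, the symmetric bound is $\delta\min\{1,3(1-q_k(\theta^+))\}$. This proves the second claim.

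(c) Keep the conditioning on $i^*$, and define

$$V^-=\sum_{k\in\mathcal A}q_k(\theta^-),\qquad V^+=\sum_{k\notin\mathcal A}\big(1-q_k(\theta^+)\big).$$

The proof of (b) gives $\mathbb E[|\mathcal E|\mid X]\le3\delta\,\mathbb E[V^-+V^+\mid X]$.

Fix a channel $k_0$ and condition on its score. For $k\ne k_0$, the indicators $\chi_k=\mathbf 1[s_k>s_{k_0}]$ are independent. With $z=q_k(s_{k_0})$,

$$\mathbb E\exp\Big(\frac{z\chi_k}{2}-\mathbf 1\big[\chi_k\ne\mathbf 1[k\in\mathcal A']\big]\Big)\le1.\tag{7}$$

Indeed, for $k\notin\mathcal A'$ the left side is $z+(1-z)e^{z/2-1}$. For $k\in\mathcal A'$ it is $(1-z)e^{z/2}+z/e\le1-z/2+z/e$.

When $s_{k_0}=\theta^-$, the product over $k\ne k_0$ of the exponentials in (7) is at least $\exp(V^-/2-|\mathcal A\triangle\mathcal A'|)$. Summing over $k_0$ gives

$$\mathbb E\exp\big(V^-/2-|\mathcal A\triangle\mathcal A'|\big)\le K.$$

Negating the scores and complementing the sets gives the same bound for $V^+$. By the Cauchy–Schwarz and conditional Jensen inequalities,

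$$\mathbb E\exp\big(\tfrac14\mathbb E[V^-+V^+\mid X]-|\mathcal A\triangle\mathcal A'|\big)\le K.$$

By Markov's inequality, the exponent exceeds $4\Lambda$ with probability at most $Ke^{-4\Lambda}=K^{-3}T^{-4}$. ∎

## Appendix D

For level $\ell$, the quantity $\delta$ of **Lemma 2** is

$$\delta_\ell=\frac{4L(H+1)\sigma}{\tau_\ell}\le\frac{8\cdot4^{\ell-L}}{10^6\Lambda^2}<1.\tag{8}$$

*Proof of **Proposition 1**:* Let $v,v'$ be close. By **Lemma 2**(a), the initial labels of the $m$-scan under $v'$ refine those of the $(m+1)$-scan under $v$. By **Fact 3**, a channel outside $\mathcal U_\ell^{m+1}(v)$ also lies outside $\mathcal U^m_\ell(v')$. Under both views it has the same membership in $\mathcal A_{\ell-1}$ and $\mathcal A_\ell$, and the same partner if it has one.

Induction on $\ell$ now gives

$$\mathcal F_\ell^m(v')\subseteq\mathcal F^{m+1}_\ell(v).\tag{9}$$

Only the last term of (3) needs checking. Let $k$ be the $v'$-partner of a channel in $\mathcal F^m_{\ell-1}(v')$. Either $k\in\mathcal U^{m+1}_\ell(v)$, or $k$ has the same partner under $v$, and that partner lies in $\mathcal F_{\ell-1}^{m+1}(v)$. In both cases $k\in\mathcal F_\ell^{m+1}(v)$. Taking $v'=v$ shows that the frozen sets increase with $m$, and the same holds for $\mathcal U_\ell^m$.

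Suppose first that all safe moves are made. Call a token *active* in step $\ell$ if it starts that step outside $\mathcal F_\ell^\ell$ for its own view. An inactive token never moves again and remains inactive. The *ideal paths* of a view are the token paths obtained by following all of its matchings, safe or not. After step $\ell$ they occupy the distinct channels of $\mathcal A_\ell$. An active token is outside $\mathcal U_\ell^1$, so for as long as it is active it follows its ideal path under both views.

Consider two different tokens, the first run under $v$ and the second under $v'$. Suppose that the first makes the move $k\to k'$ in step $\ell$.

- If the second also moves, both are on ideal paths of $v$. Their destinations therefore differ.
- If the second was active through step $\ell-1$, it starts step $\ell$ in $\mathcal A_{\ell-1}(v)$. This set does not contain $k'$.
- If the second became inactive in a step $i<\ell$, its channel lies in $\mathcal F_i^i(v')\subseteq\mathcal F^\ell_{\ell-1}(v)$ by (9). If that channel were $k'$, then (3) would give $k\in\mathcal F^\ell_\ell(v)$, and the move would be unsafe.

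The same holds with the tokens exchanged. By induction on $\ell$, the positions of one token before and after step $\ell$ are disjoint from those of the other. Both runs stop at the same $\ell^*$, and the private coins only select one of these positions. ∎

*Proof of **Proposition 2**:* Let $\mathbf X=(X_1,\dots,X_L)$ collect the windows and targets of all levels. Call $\mathbf X$ *typical* if the inequality of **Lemma 2**(c) holds at every level, with $\mathcal A'$ equal to each adjacent target. The levels are independent, so

$$\mathbb P(\mathbf X\text{ is not typical})\le2LK^{-3}T^{-4}\le1/(LT).\tag{10}$$

Fix a typical $\mathbf X$. Consider a step $\ell$ with $n\ge1$ leavers, and put $d=|\mathcal E_{\ell-1}\cup\mathcal E_\ell|$, where $\mathcal E_0=\emptyset$. Then

$$\mathbb E[d\mid\mathbf X]\le24\delta_\ell(2n+4\Lambda)\le144\Lambda\delta_\ell n.$$

Given $\mathbf X$, the matching of step $\ell$ depends only on the order used in that step. It is therefore independent of the logistic variables and of $\mathcal F^L_{\ell-1}$.

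We bound separately the events that one of the two windows is doubtful, that $k$ or $k'$ has a small margin, and that the pair is otherwise uncertified. **Lemmas 2**(b) and **3** give

$$\mathbb P(k\in\mathcal U^L_\ell\mid\mathbf X,\,k\to k')\le(2H+4)\delta_\ell+64\cdot144\Lambda^2\delta_\ell\le10^4\Lambda^2\delta_\ell.$$

The same bound holds for $k'$. A channel without a partner belongs to $\mathcal U^L_\ell$ with probability at most $(2H+2)\delta_\ell$.

Let $\varepsilon_\ell$ be the largest conditional probability that a channel lies in $\mathcal F_\ell^L$, given $\mathbf X$ and its step-$\ell$ partner, if any. By (3),

$$\varepsilon_\ell\le2\varepsilon_{\ell-1}+10^4\Lambda^2\delta_\ell,\qquad\varepsilon_0=0.$$

Since $\delta_\ell$ grows by a factor of four per level, (8) gives $\varepsilon_\ell\le2\cdot10^4\Lambda^2\delta_\ell\le\rho_\ell/2$. As $\mathcal F_\ell^\ell\subseteq\mathcal F_\ell^L$,

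$$P'_\ell(k,k')\ge(1-\rho_\ell/2)\,\mathbb P(k\to k',\ \mathbf X\text{ typical}).\tag{11}$$

Next we check that every safe move finds a token at its source. We claim that, after $\ell$ full steps, each channel $k\in\mathcal A_\ell\setminus\mathcal F_\ell^\ell$ holds a token. This is true for $\ell=0$. If $k\in\mathcal A_{\ell-1}$, it held a token by induction and keeps it. If $k$ is a joiner, its partner is also outside $\mathcal F_\ell^\ell$, by (3) and the remark after **Fact 3**. That partner held a token by induction, and the token moves to $k$.

Consequently, the move $k\to k'$ is made in step $\ell$ with probability

$$(\bar\rho_\ell+\rho_\ell a_\ell)P'_\ell=\min\{w_\ell P_\ell,\ (\bar\rho_\ell+\rho_\ell)P'_\ell\}.$$

We have $(\bar\rho_\ell+\rho_\ell)(1-\rho_\ell/2)\ge w_\ell$. By (11), this probability falls short of $w_\ell P_\ell$ by at most $\mathbb P(k\to k',\ \mathbf X\text{ not typical})$. Each step has at most $M$ moves, so by (10) the shortfalls sum to at most $M/T$.

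By **Proposition 1** with $v'=v$, the tokens occupy distinct channels. A move changes their total reward by $r(k')-r(k)\in[-1,1]$, and

$$\sum_{k,k'}P_\ell(k,k')\big(r(k')-r(k)\big)=\langle x^{(\ell)}-x^{(\ell-1)},r\rangle.$$

The expected reward is therefore within $M/T$ of

$$\langle x^{(0)},r\rangle+\sum_{\ell=1}^Lw_\ell\langle x^{(\ell)}-x^{(\ell-1)},r\rangle=\sum_{\ell=0}^L\omega_\ell\langle x^{(\ell)},r\rangle.$$

∎

## Appendix E

*Proof of **Theorem 1**:* The shift $\nu$ is independent of $\mathcal C$, so each PEA attacks a uniform element of its own set $\mathcal C$. Given $\mathcal C$, it senses channel $k$ with probability

$$\frac{\lambda}{K-1}\Big(1-\frac{\mathbf 1[k\in\mathcal C]}{M}\Big)\ge\frac1B.$$

Given the past and $r_t$, the estimate $\hat r_t(k)\in[0,B]$ thus has mean $r_t(k)$ and second moment at most $B$.

Let $\mathcal G$ be the event that the estimated sum is within $\sigma$ of the true sum for every PEA, channel and interval inside an epoch. **Fact 2** with $y=4\Lambda$ gives

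$$\mathbb P(\mathcal G^c)\le2K^2T^2e^{-4\Lambda}\le T^{-2}.$$

On $\mathcal G$, all views are close in every slot. Different PEAs follow different tokens, so **Proposition 1** excludes collisions.

There are at most $S$ epochs. The pieces of the best benchmark sequence therefore split into at most $4S(H+1)\le8S\Lambda$ blocks. Fix a PEA and a level $\ell\ge1$. On $\mathcal G$, summing **Lemma 1** over these blocks gives

$$\sum_{t,k}x_t^{(\ell)}(k)\Big(\hat r_t(k)+\frac{3\hat r_t(k)^2}{\tau_\ell}\Big)\ge\mathrm{OPT}_S-8S\Lambda M(\sigma+4\Lambda\tau_\ell).$$

The left side is always nonnegative, and $x_t^{(\ell)}$ is determined by the past. Taking expectations,

$$\mathbb E\Big[\mathrm{OPT}_S-\sum_t\langle x_t^{(\ell)},r_t\rangle\Big]\le40S\Lambda^2M\tau_\ell+\frac{3MBT}{\tau_\ell}+M.\tag{12}$$

For level 0 we use the trivial bound $MT$.

We average these bounds with the weights $\omega_\ell$ and then over the PEAs. Note that $\omega_0\le2/T$ and $\omega_\ell\tau_\ell\le\frac52\tau_L$. The errors of **Proposition 2** contribute at most $M$, and collisions outside $\mathcal G$ contribute at most $M$. Hence

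$$\mathrm{Regret}_S(T)\le100S\Lambda^3M\tau_L+\frac{3MBT}{\tau_L}+5M.$$

If $B\le W$, then $\sqrt{BT/S}\le\sigma\le10\Lambda\sqrt{BT/S}$, and the right side is $O(M\sqrt{BST}\,\Lambda^8)$. If $B>W$, then $\sqrt{BST}\ge T$, and the trivial bound $MT$ suffices. ∎

## Appendix F

*Proof of **Theorem 2**:* For (i) and (ii), use $S$ segments of length $n=\lfloor T/S\rfloor\ge T/(2S)$. Group the first $2M$ channels into $M$ pairs. All other channels and all leftover slots have reward zero.

(i) Put $p=\lambda/(K-1)$, $a=2+\sqrt{np}$ and $\epsilon=1/(54a\log K)$. In each segment, give pair $i$ an independent uniform sign $\xi_i$. Its two channels have independent Bernoulli rewards with means $\frac12+\epsilon\xi_i$ and $\frac12-\epsilon\xi_i$.

Fix a PEA and a slot. Let $N_i$ be the sum of $2r-1$ over the PEA's earlier observations, in this segment, of the first channel of pair $i$, minus the same sum for the second channel. Given everything that the PEA knows, the posterior mean of $\xi_i$ is $\tanh(N_i\operatorname{artanh}2\epsilon)$. Its absolute value is at most $3\epsilon|N_i|$.

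Each channel is sensed with conditional probability at most $p$. An increment of $N_i$ is therefore bounded by 2, has conditional mean at most $4\epsilon p$ in absolute value, and has conditional second moment at most $4p$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{\pm N_i/a}\le\exp\big(4np(\epsilon/a+1/a^2)\big)\le e^8.$$

It follows that $\mathbb E\max_i|N_i|\le a(\log(2M)+8)\le9a\log K$. The expected reward of the attacked channel is thus at most

$$\tfrac12+\epsilon\cdot27\epsilon a\log K=\tfrac12+\tfrac\epsilon2.$$

The better channels of the pairs earn $M(\frac12+\epsilon)$ per slot in expectation. The regret is at least $MSn\epsilon/2$, which gives (i). Collisions were not charged in this argument.

(ii) Give the paired channels independent fair bits. Any strategy earns at most $M/2$ per slot in expectation. In each segment, the better channel of a pair in hindsight earns $n/2+\Omega(\sqrt n)$ in expectation. The regret is therefore $\Omega(MS\sqrt n)$.

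(iii) We adapt the adaptive adversary of [4, Proposition 1]. For a fixed reward sequence, the actions of different PEAs are independent, and their laws in slot $t$ depend only on $r_1,\dots,r_{t-1}$. We can therefore construct the sequence slot by slot before play begins. We compare the team with a uniformly random $M$-subset of the first $M+1$ channels.

Suppose that one of these channels is unattacked with probability at least $2/5$. Give reward 1 to that channel only. The team earns at most $3/5$, while the comparison set earns $M/(M+1)\ge2/3$.

Otherwise, give reward 1 to all $M+1$ channels. The comparison set earns $M$, and the team earns at most $M$ minus the probability of a collision. Each PEA puts probability above $1/2$ on at most one channel. Hence one of the $M+1$ channels is attacked by each PEA with probability at most $1/2$.

Take the shortest initial group of PEAs that hits this channel with probability at least $1/10$. This group misses it with probability at least $9/20$. The whole team misses it with probability below $2/5$, so the remaining PEAs hit it with probability above $1/9$. By independence, a collision has probability at least $1/90$.

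In both cases the comparison set gains at least $1/90$ per slot on average. Some fixed $M$-subset therefore gains at least $T/90$ in total. ∎
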